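\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title[]{Estimating the Ratio of Two H\"older Functions in Unknown I.I.D.\ Noise: A Staircase of Local Minimax Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two signals $rf$ and $f$ are sampled at the same $n$ equally spaced times, and the noise pairs are i.i.d.\ with a completely unknown law. For nonconstant $f$ of H\"older smoothness $s\in(0,1]$, we find the exact asymptotic local minimax mean squared loss for the ratio $r$. It is $O(1/n)$ for every $s$ and every noise law, with no assumption on moments or densities. The constant depends on $s$ only through the integer $\max\{1,\lfloor 1/(2s)\rfloor\}$, and it is attained by an estimator that needs to know only this integer. For independent channels and $s>1/4$, it equals the classical information bound. It can then jump at each of $s=1/4,1/6,1/8,\ldots$. Independent normal noise gives no jumps. We exhibit noise laws for which every jump occurs, and laws for which the classical bound is too small by an arbitrarily large factor.
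\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In isotope analysis and similar experiments, the quantity of interest is the ratio of two signals whose common intensity drifts with time (\cite{ludwig}). Markovic and Wang \cite{mw} posed this as a nonparametric regression problem with normal noise. They gave an estimator whose mean squared loss is infinite, but is $O(1/n)$ conditionally on a likely event, and they asked what can be done for other noise distributions. In this work we determine the best possible loss, including its constant, when the noise distribution is arbitrary and unknown and the drift is H\"older continuous. The answer depends on the smoothness of the drift in a way that cannot be seen under normal noise.

We observe
\begin{equation}\label{eq:model}
x_i=rf(t_i)+z_i,\qquad y_i=f(t_i)+w_i,\qquad t_i=i/n\quad(i=1,\ldots,n).
\end{equation}
The parameter $\vartheta=(r,f,P)$ has three parts, all unknown:
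\begin{itemize}
\item $r\in\R$ is the ratio to be estimated.
\item $f:[0,1]\to\R$ is the drift. For some $s\in(0,1]$, its H\"older seminorm $[f]_s=\sup_{t\neq t'}|f(t)-f(t')|/|t-t'|^s$ is finite.
\item $P$ is the law on $\R^2$ of the i.i.d.\ pairs $\varepsilon_i=(z_i,w_i)$. It need not have a density or any moments, and its two coordinates may be dependent.
\end{itemize}
An arbitrary noise law includes an arbitrary baseline in each channel. Hence only the variation of $f$ is informative, and we assume that
\[
v(f)=\int_0^1(f-\bar f)^2>0,\qquad\text{where }\bar f=\int_0^1 f .
\]
Accuracy is measured by the unconditional mean squared loss, in the worst case near $\vartheta$. We write $\vartheta_n\to_s\vartheta$ if $r_n\to r$, $P_n\to P$ weakly, $f_n\to f$ uniformly, and $\sup_n[f_n]_s<\infty$. The local minimax constant is
\[
R_s(\vartheta)=\inf_{(\hat r_n)}\;\sup_{\vartheta_n\to_s\vartheta}\;\limsup_{n\to\infty}\;n\,\E_{\vartheta_n}\left[(\hat r_n-r_n)^2\right].
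\]

There is a natural first guess. Suppose that the channels are independent, that $f$ is known up to an affine transformation, and that $P$ is known up to translation. The Cram\'er--Rao bound for the constant is then
\begin{equation}\label{eq:classical}
\frac1{v(f)}\left(\frac1{\I(z)}+\frac{r^2}{\I(w)}\right),
\end{equation}
where $\I$ denotes Fisher information for location. Classical semiparametric theory (\cite{bickel}, \cite{sw}) suggests that nothing more is lost when $f$ and $P$ are unknown.

This guess fails for rough $f$. Such a function can fluctuate by $n^{-s}$ from one sample to the next. The fluctuations move the data in the direction $(r,1)$, and their $j$th moment matters as soon as $n^{-js}\geq n^{-1/2}$. An estimator must be insensitive to all of these moments. We therefore put $D=r\partial_z+\partial_w$ and define, for $\varepsilon\sim P$,
\begin{equation}\label{eq:W}
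W_m(r,P)=\inf\left\{\Var\psi(\varepsilon):\ \E[\partial_z\psi(\varepsilon)]=1,\ \ \E[D^j\psi(\varepsilon)]=0\ \text{ for }1\leq j\leq m\right\}.
\end{equation}
The infimum is over real trigonometric polynomials, that is, finite sums $\psi=\sum_u\beta_ue^{\ii\langle u,\cdot\rangle}$ with $u\in\R^2$ and $\beta_{-u}=\overline{\beta_u}$. It is always finite, because a suitable sinusoid in $z-rw$ satisfies the constraints. Our main result is that these numbers give the exact answer.

\begin{theorem}\label{thm:main}
Let $0<s\leq1$ and $m=\max\{1,\lfloor 1/(2s)\rfloor\}$. For every $r\in\R$, every nonconstant $f$ with $[f]_s<\infty$, and every probability law $P$ on $\R^2$,
\[
R_s(r,f,P)=\frac{W_m(r,P)}{v(f)} .
\]
\end{theorem}

The theorem follows at once from the next two propositions. In both, $\vartheta=(r,f,P)$ is as in the theorem.

\begin{proposition}\label{prop:upper}
Fix $m\geq1$. The estimator $\hat r$ of Section \ref{sec:estimator}, which depends only on $m$ and the data, satisfies
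\[
\limsup_{n\to\infty}n\,\E_{\vartheta_n}\left[(\hat r-r_n)^2\right]\leq\frac{W_m(r,P)}{v(f)}
\]
whenever $s>1/(2m+2)$ and $\vartheta_n\to_s\vartheta$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Assume that $m=1$ or $s\leq1/(2m)$. For every sequence of estimators $\hat r_n$ and every $\kappa>0$, there is a sequence $\vartheta_n\to_s\vartheta$ such that
\[
\liminf_{n\to\infty}n\,\E_{\vartheta_n}\left[(\hat r_n-r_n)^2\right]\geq\frac{W_m(r,P)}{v(f)}-\kappa .
\]
If $P$ is a product law, each $P_n$ can be taken to be a product law. If $m=1$ or $s<1/(2m)$, we can also arrange that $[f_n-f]_s\to0$.
\end{proposition}

\begin{remark}
The last assertion shows that the radius of the H\"older neighborhood plays no role unless $s\in\{1/4,1/6,\ldots\}$. At these critical values, our lower bound uses the fact that the definition of $R_s$ allows every finite radius.
\end{remark}

If the time values are ignored, \eqref{eq:model} is the errors-in-variables model. Reiers\o l \cite{reiersol} settled its identifiability, Bickel and Ritov \cite{br87} found efficient estimators for normal errors, and Nghiem, Byrd and Potgieter \cite{nbp} used characteristic functions to treat unknown symmetric errors. Grouping the observations, as we do by time, goes back to Wald \cite{wald}. The threshold $1/4$ is familiar from quadratic functionals \cite{br88}, variance estimation \cite{wbcl} and higher order influence functions \cite{robins}. In those problems the parametric rate is lost below the threshold. Here the rate survives, and $1/4$ is the first of infinitely many thresholds for the constant.

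The constraints in \eqref{eq:W} are also known. For smooth densities, they lead to the projected scores of Waterman and Lindsay \cite{wl}, which are built on the Bhattacharyya basis. They appear as higher order Neyman orthogonality in \cite{msz} and \cite{bjw}. These works, which are the closest to ours, use them to reduce bias. To our knowledge, the resulting variances have not previously been shown to be exact minimax constants over smoothness classes.

{\bf Techniques used in the proofs.} For {\bf Proposition \ref{prop:lower}} we add independent random fluctuations with prescribed moments to $f$, as in \cite{wbcl}. We let their first $m$ moments vary with time so that they imitate a change of $r$, and then apply the van Trees inequality.

{\bf Proposition \ref{prop:upper}} is harder. Inserting a rate-optimal estimate of $f$ into an equation that is orthogonal to order $m$ gives a remainder bound of order $n^{-(m+1)s/(2s+1)}$. This is negligible only for $s>1/(2m)$, which misses the truth by a whole step, even when $P$ is known. We instead construct a functional of the local characteristic function of the data which, at the true ratio, takes almost the same unknown value at all times. We estimate it on short blocks by a Taylor series of $U$-statistics, following the method of \cite{ink}, \cite{robins} and \cite{kl}. The observations in a block are not identically distributed, and their differences are too large to ignore. Lemma \ref{lemma:debias} shows that the bias is nevertheless controlled by the values of the functional on complex mixtures of their laws.

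{\bf Outline of the paper.} Section \ref{sec:special} studies the constants $W_m$ for independent channels and shows that the jumps really occur. Section \ref{sec:estimator} defines the estimator. Section \ref{sec:discussion} discusses known noise and unequal time values, and Section \ref{sec:conclusion} concludes. All proofs are collected in Section \ref{sec:proofs}.

\section{The Special Case of Independent Channels}\label{sec:special}

We set $\I=\infty$ for a law without an absolutely continuous density, and $1/\infty=0$.

\begin{proposition}\label{prop:chain}
If $z$ and $w$ are independent, then
\[
\frac1{\I(z)}+\frac{r^2}{\I(w)}=W_1\leq W_2\leq W_3\leq\cdots\leq\frac1{\I(z-rw)} .
\]
If both are symmetric, then $W_{2j}=W_{2j-1}$ for all $j$. If both are normal, with variances $\sigma_1^2$ and $\sigma_2^2$, then $W_m=\sigma_1^2+r^2\sigma_2^2$ for all $m$.
\end{proposition}

Thus \eqref{eq:classical} is correct for $s>1/4$, and for $s>1/6$ when the noise is symmetric. The comparison between the two ends of the chain is Stam's inequality \cite{stam}, so the minimax constants refine that inequality. For smooth densities, with or without independence, $W_m$ is given by a projection in finitely many dimensions.

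\begin{lemma}\label{lemma:dual}
Let $P$ have a smooth positive density $p$ with $\partial^\alpha p/p\in L^2(P)$ for all multi-indices $\alpha$. Put $A=-\partial_zp/p$ and $B_j=(-D)^jp/p$. Let
\[
S_m=A+\sum_{j=1}^m\gamma_jB_j
\]
be the residual of $A$ after orthogonal projection onto the span of $B_1,\ldots,B_m$ in $L^2(P)$. Then $W_m=1/\E[S_m^2]$.
\end{lemma}

We use this formula to show that the staircase can have all of its steps, and that it can be arbitrarily tall.

\begin{proposition}\label{prop:examples}
Let $z$ and $w$ be independent.
\begin{enumerate}
\item[(a)] Let $r\neq0$, $z\sim(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(1,1)$ and $w\sim\mathcal N(0,1)$. For all but countably many $\lambda\in(0,1)$, we have $W_1<W_2<W_3<\cdots$.
\item[(b)] Let $r\neq0$, and let $z$ and $w$ be centered Cauchy variables with scales $\sigma_1$ and $\sigma_2$, where $\sigma_1\neq|r|\sigma_2$. Then $W_m<W_{m+1}$ for infinitely many $m$.
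\item[(c)] Let $r=1$, and let $P$ have density proportional to
\[
(2+\cos Kz)(2+\cos3Kw)e^{-(z^2+w^2)/2}.
\]
Then $W_7/W_1\to\infty$ as $K\to\infty$.
\end{enumerate}
\end{proposition}

\section{Construction of the Estimator}\label{sec:estimator}

Fix $m$, and put $J=\lceil\log n\rceil$ and $L=\lceil\log J\rceil$. Let $\U$ be the set of points of $\R^2$ whose coordinates are fractions with numerator and denominator at most $L$ in absolute value. For large $n$ it contains $e_0=(1/L,0)$ and $e_j=(0,j/L)$, $1\leq j\leq m$. Write
\[
X_i(u)=e^{\ii(u_1x_i+u_2y_i)},\qquad\omega_\rho(u)=\rho u_1+u_2,
\]
and regard $X_i$ as a vector in $\mathbb C^{\U}$. We denote the principal logarithm by $\Log$.

{\bf Pilot estimates.} Form $N=\lfloor n/J^6\rfloor$ consecutive blocks of $J^6$ observations. In each block, the first $J^5$ observations are the \emph{pilot part}, and the other $k=J^6-J^5$ are the \emph{main part}. Let $\varphi_b$ be the average of $X_i$ over the pilot part of block $b$. For $u\in\{e_0,\ldots,e_m\}$, follow its logarithm through time by setting
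\[
\Lambda_b(u)=\sum_{l=1}^{b-1}\Log\frac{\varphi_{l+1}(u)}{\varphi_l(u)} .
\]
Let $h_b$ be $L\operatorname{Im}\Lambda_b(e_1)$ minus its average over $b$. This estimates the centered drift. A rough estimate of the ratio is
\[
\tilde r=\frac{\sum_bh_b\,L\operatorname{Im}\Lambda_b(e_0)}{\sum_bh_b^2} .
\]

{\bf Weights.} Let $\tilde P$ be the empirical law of the pilot part of the first block. Let $\hat\psi=\sum_{u\in\U}\beta_ue^{\ii\langle u,\cdot\rangle}$ solve problem \eqref{eq:W} for $(\tilde r,\tilde P)$, with frequencies restricted to $\U$ and with $\sum_u|\beta_u|\leq L$.

{\bf The block functional.} Let $\ell_0,\ldots,\ell_m$ be the Lagrange polynomials for the nodes $0,1/L,\ldots,m/L$. For $x\in\mathbb C^{\U}$ near $\varphi_b$, define
\[
F_{b,\rho}(x)=\sum_{u\in\U}\beta_u\,x(u)\exp\left\{-\sum_{j=1}^m\ell_j(\omega_\rho(u))\left[\Lambda_b(e_j)+\Log\frac{x(e_j)}{\varphi_b(e_j)}\right]\right\}.
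\]
When $\rho=r$ and $x$ is the characteristic function of the data in the block, the exponential removes the first $m$ cumulants of the drift in that block.

{\bf The estimating equation.} For a function $F$ holomorphic near $\zeta$ and vectors $X_1,\ldots,X_k$, put
\begin{equation}\label{eq:taylor}
\hat F=\sum_{j=0}^JT_j,\qquad T_j=\binom kj^{-1}\sum_{i_1<\cdots<i_j}\frac1{j!}F^{(j)}(\zeta)[X_{i_1}-\zeta,\ldots,X_{i_j}-\zeta].
\end{equation}
Let $\hat F_{b,\rho}$ be this statistic for $F=F_{b,\rho}$, $\zeta=\varphi_b$ and the main part of block $b$. Define
\[
\Gamma(\rho)=\frac1N\sum_{b=1}^Nh_b\hat F_{b,\rho} .
\]
We obtain $\hat r$ by minimizing $|\operatorname{Re}\Gamma(\rho)|$ over real $\rho$ with $|\rho-\tilde r|\leq1/J$, and projecting the result onto $[-L,L]$. Ties are broken measurably, and $\hat r=0$ if any step is undefined.

\section{Discussion on Known Noise and Unequal Time Values}\label{sec:discussion}

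The jumps are not caused by ignorance of the shape of the noise. Suppose that $P$ has a smooth density with $|\partial^\alpha p|\leq C_\alpha p$ for all $\alpha$, as in the Cauchy example. The proof of Proposition \ref{prop:lower} then works with translates of $P$ alone. For such laws, a statistician who knows the noise up to its baselines faces the same constant $W_m/v(f)$.

In practice the two signals are often read at slightly different times. Small discrepancies have no effect on our upper bound.

\begin{proposition}\label{prop:time}
Proposition \ref{prop:upper} remains true when $x_i=r_nf_n(p_i)+z_i$, provided that $\max_i|f_n(p_i)-f_n(t_i)|=O(n^{-1/2-\kappa})$ for some $\kappa>0$. This condition holds if $s>1/2$ and $\max_i|p_i-t_i|=O(1/n)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For equally spaced samples and a nonconstant H\"older drift, we have found the exact local minimax loss for the ratio under every i.i.d.\ noise law. The parametric rate is always available, but the classical information bound need not be. The correct bound is a step function of the smoothness.

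The results are asymptotic, and the tuning in Section \ref{sec:estimator} was chosen to simplify the proof rather than for use at moderate $n$. We have not determined how far $m$ can be chosen from the data, nor the constant for a prescribed H\"older radius at a critical value of $s$. Since Lemma \ref{lemma:debias} is not specific to ratios, it may help to locate similar staircases in other models with a rough nuisance function.

\section{Proofs}\label{sec:proofs}

We begin with the lemma behind the upper bound. The norm on $\mathbb C^{\U}$ is the maximum norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\begin{lemma}\label{lemma:debias}
Let $F$ be holomorphic with $|F|\leq M$ on $\{\|x-\zeta\|<R\}$. Let $X_1,\ldots,X_k$ be independent, with $\|X_i\|\leq1$ and with means $\mu_i$ satisfying $\|\mu_i-\zeta\|\leq\eta$. Assume that $J\leq k$, $4J/k\leq\eta^2$ and $\theta:=11\eta/R\leq1/2$. Then the statistic \eqref{eq:taylor} has the following properties.
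\begin{enumerate}
\item[(a)] $\|T_j\|_2\leq M\theta^j$ for $0\le j\leq J$.
\item[(b)] Suppose that $|F(\sum_i\alpha_i\mu_i)-a|\leq\Delta$ for all $\alpha\in\mathbb C^k$ with $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\leq13$. Then
\[
|\E[\hat F]-a|\leq2\Delta+M(J+1)\theta^{J+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be holomorphic and bounded by $M'$ on a ball of radius $R'$ about $x$ in a normed space. For unit vectors $a_1,\ldots,a_j$, apply Cauchy's inequality to $G(x+\sum_l\tau_la_l)$ on the polydisc $|\tau_l|<R'/j$. Since $j^j\leq e^jj!$, we get
\begin{equation}\label{eq:cauchy}
\frac1{j!}\left|G^{(j)}(x)[a_1,\ldots,a_j]\right|\leq M'(e/R')^j .
\end{equation}

(a) Write $X_i-\zeta=(X_i-\mu_i)+(\mu_i-\zeta)$ and expand $T_j$. Group the terms according to the set of indices for which $X_i-\mu_i$ is chosen. Different groups are orthogonal. By \eqref{eq:cauchy}, a group with $l$ indices has modulus at most
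\[
M(e/R)^j\binom jl\binom kl^{-1}2^l\eta^{j-l}.
\]
There are $\binom kl$ such groups, and $\binom jl/\binom kl\leq(j/k)^l$. Hence
\[
\|T_j\|_2^2\leq M^2(e/R)^{2j}(\eta^2+4j/k)^j\leq M^2\theta^{2j}.
\]

(b) Let $H(x)$ be the sum \eqref{eq:taylor} with $\zeta$ replaced by $x$ and each $X_i$ replaced by $\mu_i$. By independence, $\E[\hat F]=H(\zeta)$. When $H$ is differentiated, the sum telescopes:
\[
H'(x)[y]=\binom kJ^{-1}\sum_{i_1<\cdots<i_J}\frac1{J!}F^{(J+1)}(x)[\mu_{i_1}-x,\ldots,\mu_{i_J}-x,y].
\]
Let $\bar\mu$ be the average of the $\mu_i$. The segment from $\zeta$ to $\bar\mu$ has length at most $\eta$, and on it $\|\mu_i-x\|\leq2\eta$. Using \eqref{eq:cauchy} with $R'=R/2$, and $4e<11$, we find
\[
|H(\zeta)-H(\bar\mu)|\leq M(J+1)\theta^{J+1}.
\]
Now consider $G(\alpha)=F(\bar\mu+\sum_i\alpha_i\mu_i)-a$ on the space $\{\sum_i\alpha_i=0\}$ with the $\ell_1$ norm. By assumption, $|G|\leq\Delta$ on the ball of radius $12$. Each $\mu_l-\bar\mu$ equals $\sum_i\alpha_i\mu_i$ for some $\alpha$ in this space of norm at most $2$. Applying \eqref{eq:cauchy} to $G$ gives
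\[
|H(\bar\mu)-a|\leq\Delta\sum_{j\geq0}(e/6)^j\leq2\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We may assume that $f_n(0)=0$. Indeed, subtracting $f_n(0)$ from $f_n$ and translating $P_n$ by $f_n(0)(r_n,1)$ leaves the data unchanged, and $W_m$ is invariant under translation of the noise.

Throughout, $n$ is large, and the constants $C$ may depend on $m$ and on the sequence $(\vartheta_n)$. We write $O^*(a)$ for a quantity bounded by $L^Ca$. Every power of $L$ is negligible compared with every positive power of $J$. We abbreviate $\omega=\omega_{r_n}$ and $W_m=W_m(r,P)$, and let $\phi$ be the characteristic function of $P_n$.

\emph{Step 1: the pilot estimates.} Put $c_b=f_n((b-1)J^6/n)$, so that $c_1=0$. For $i$ in block $b$, put $\delta_i=f_n(t_i)-c_b$. Both $|\delta_i|$ and $|c_{b+1}-c_b|$ are at most $d=C(J^6/n)^s$. Moreover,
\begin{equation}\label{eq:means}
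\E[X_i(u)]=\zeta_b(u)e^{\ii\delta_i\omega(u)},\qquad\text{where }\zeta_b(u)=\phi(u)e^{\ii c_b\omega(u)} .
\end{equation}
By Hoeffding's inequality, $\varphi_b(u)$ differs from its mean by more than $5J^{-2}$ with probability at most $4e^{-25J/4}$. So, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:good}
|\varphi_b(u)-\zeta_b(u)|\leq6J^{-2}\qquad\text{for all $b$ and all }u\in\U+\U .
\end{equation}
Since $|\hat r|\leq L$, the complementary event contributes $o(1/n)$ to the loss. From now on we condition on pilot data that satisfy \eqref{eq:good}. All bounds are uniform over such data and over $b$.

By tightness, $|\phi(e_j)|\geq1/2$ for $0\leq j\leq m$. Hence $\varphi_b(e_j)=\zeta_b(e_j)e^{\xi_{b,j}}$ with $\xi_{b,j}=O(J^{-2})$. The sum defining $\Lambda_b$ telescopes, and
\begin{equation}\label{eq:unwrap}
\Lambda_b(e_j)=\ii c_b\omega(e_j)+\xi_{b,j}-\xi_{1,j}.
\end{equation}
Consequently $h_b=c_b-\bar c+O^*(J^{-2})$, where $\bar c$ is the average of the $c_b$. It follows that
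\begin{equation}\label{eq:pilot}
\frac1N\sum_bh_b^2\to v(f),\qquad\frac1N\sum_bh_bc_b\to v(f),\qquad\tilde r=r_n+O^*(J^{-2}).
\end{equation}

\emph{Step 2: the weights.} Fix a small rational $a>0$ such that the characteristic function of $P$ does not vanish at $(a,0),(0,a),\ldots,(0,ma)$. Consider the constraint map
\[
\psi\mapsto\left(\E[\partial_z\psi],\E[D\psi],\ldots,\E[D^m\psi]\right)
\]
for $(r,P)$. On complex trigonometric polynomials with these $m+1$ frequencies, its matrix is block triangular with an invertible Vandermonde block, and is therefore invertible. Taking real parts, we see that a fixed finite-dimensional space of real trigonometric polynomials with rational frequencies is mapped onto $\R^{m+1}$. A small violation of the constraints can thus be repaired by a small correction from this space. The same is true after a small perturbation of the map.

Take a nearly optimal $\psi$ in \eqref{eq:W} and move its frequencies to nearby rational points. The variance and the constraints change by arbitrarily little, because characteristic functions are continuous. By \eqref{eq:good} and \eqref{eq:pilot}, $\tilde r\to r$, and the characteristic function $\varphi_1$ of $\tilde P$ converges to that of $P$ at each rational point. We can therefore repair $\psi$ so that it is feasible for $(\tilde r,\tilde P)$, with fixed rational frequencies and bounded coefficients. This shows that $\hat\psi$ exists and that $\Var_{\tilde P}\hat\psi\leq W_m+o(1)$.

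Using \eqref{eq:good}, \eqref{eq:pilot} and $\sum_u|\beta_u|\leq L$, we pass from $(\tilde r,\tilde P)$ to $(r_n,P_n)$:
\begin{gather}
\Var_{P_n}\hat\psi\leq W_m+o(1),\qquad\sum_u\ii u_1\beta_u\phi(u)=1+O^*(J^{-2}),\label{eq:weights1}\\
\sum_u\beta_u\phi(u)\ell_j(\omega(u))=O^*(J^{-2})\qquad(1\leq j\leq m).\label{eq:weights2}
\end{gather}
For \eqref{eq:weights2} we used that $\ell_j$ has degree $m$, no constant term, and coefficients of size $O^*(1)$.

\emph{Step 3: bounds for the block functional.} Lagrange interpolation reproduces linear functions. Hence \eqref{eq:unwrap} gives, for $\|x-\varphi_b\|<L^{-2m}$,
\begin{equation}\label{eq:F}
F_{b,\rho}(x)=\sum_u\beta_ux(u)e^{-\ii c_b\omega_\rho(u)}\exp\left\{\sum_{j=1}^m\ell_j(\omega_\rho(u))\left[\xi_{1,j}-\Log\frac{x(e_j)}{\zeta_b(e_j)}\right]\right\}.
\end{equation}
Let $\rho$ be complex with $|\rho-r_n|\leq1/L$. Then $|\ell_j(\omega_\rho(u))|\leq CL^{2m}$ and $|\operatorname{Im}\omega_\rho(u)|\leq1$, so $|F_{b,\rho}|\leq CL$ on this ball. Lemma \ref{lemma:debias} applies with $M=CL$, $R=L^{-2m}$, $\eta=7J^{-2}$ and $\theta=O^*(J^{-2})$. Part (a) yields
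\begin{equation}\label{eq:higher}
\Big\|\sum_{j\geq2}T_j\Big\|_2=O^*(J^{-4})=o(k^{-1/2}).
\end{equation}
It also yields $\E[\hat F_{b,\rho}]=F_{b,\rho}(\varphi_b)+O^*(J^{-2})$. The term $T_1$ is an average of $k$ independent variables of size $O^*(1)$. Thus, uniformly in these $\rho$,
\begin{equation}\label{eq:crude}
\E[\hat F_{b,\rho}]=\sum_u\beta_u\phi(u)e^{\ii(r_n-\rho)u_1c_b}+O^*(J^{-2}),\qquad\Var\Gamma(\rho)=O^*(1/n).
\end{equation}

\emph{Step 4: the bias at the true ratio.} Let $i$ range over the main part of block $b$, and let $\alpha$ be as in Lemma \ref{lemma:debias}(b). For complex $t$ with $|t|\leq1/(30d)$, we have
\[
\Big|\sum_i\alpha_ie^{\ii\delta_it}-1\Big|\leq13(e^{1/30}-1)<\frac12 .
\]
So $\Psi(t)=\Log\sum_i\alpha_ie^{\ii\delta_it}$ is holomorphic and bounded by $1$ on this disc, and $\Psi(0)=0$. For $|t|\leq CL$, it differs from its Taylor polynomial of degree $m$ by $O^*(d^{m+1})$. Interpolation reproduces that polynomial, so
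\[
\Psi(\omega(u))-\sum_{j=1}^m\ell_j(\omega(u))\Psi(j/L)=O^*(d^{m+1})\qquad(u\in\U).
\]
By \eqref{eq:means}, the mixture $x=\sum_i\alpha_i\E[X_i]$ satisfies $x(u)=\zeta_b(u)e^{\Psi(\omega(u))}$. Substituting in \eqref{eq:F}, we obtain
\[
F_{b,r_n}(x)=a_n+O^*(d^{m+1}),\qquad a_n=\sum_u\beta_u\phi(u)\exp\Big\{\sum_{j=1}^m\ell_j(\omega(u))\xi_{1,j}\Big\}.
\]
The number $a_n$ depends on neither $b$ nor $\alpha$. Since $s(m+1)>1/2$, the error term is $o(n^{-1/2})$. Also $M(J+1)\theta^{J+1}=o(1/n)$. Lemma \ref{lemma:debias}(b) therefore gives $\E[\hat F_{b,r_n}]=a_n+o(n^{-1/2})$. The $h_b$ are bounded and sum to zero, so
\begin{equation}\label{eq:bias}
\E[\Gamma(r_n)]=o(n^{-1/2}).
\end{equation}

\emph{Step 5: the variance at the true ratio.} We have $X_i(u)e^{-\ii c_b\omega(u)}=e^{\ii\langle u,\varepsilon_i\rangle}+O^*(d)$. Differentiating \eqref{eq:F} at $x=\varphi_b$, we get
\[
F_{b,r_n}'(\varphi_b)[X_i]=\hat\psi(\varepsilon_i)-\sum_{j=1}^m\frac{X_i(e_j)}{\varphi_b(e_j)}\sum_u\beta_u\phi(u)\ell_j(\omega(u))+O^*(J^{-2}).
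\]
By \eqref{eq:weights2}, the right side is $\hat\psi(\varepsilon_i)+O^*(J^{-2})$. Together with \eqref{eq:weights1} and \eqref{eq:higher}, this shows that $\Var\hat F_{b,r_n}\leq(W_m+o(1))/k$. The blocks are conditionally independent, and $Nk/n\to1$. From \eqref{eq:pilot} and \eqref{eq:bias} we conclude that
\begin{equation}\label{eq:second}
n\,\E\left[|\Gamma(r_n)|^2\right]\leq v(f)W_m+o(1).
\end{equation}

\emph{Step 6: solving the equation.} The function $\Gamma$ is holomorphic in $\rho$. By Cauchy's formula on the circle $|\rho-r_n|=1/L$, we may differentiate the first estimate in \eqref{eq:crude} at the cost of a factor $O(L)$ in the error. Using \eqref{eq:weights1} and \eqref{eq:pilot}, we get
\[
\E[\Gamma'(\rho)]=-\frac1N\sum_bh_bc_b+O^*(1/J)=-v(f)+o(1)\qquad\text{for }|\rho-r_n|\leq2/J .
\]
The same formula and the second estimate in \eqref{eq:crude} give
\[
\E\Big[\sup_{|\rho-r_n|\leq2/J}|\Gamma'(\rho)-\E[\Gamma'(\rho)]|^2\Big]=O^*(1/n).
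\]
Hence, outside an event of probability $O^*(1/n)$, we have $|\Gamma'-\E[\Gamma']|\leq1/L$ throughout this disc.

By \eqref{eq:pilot}, the search interval contains $r_n$ and lies in the disc. Outside the exceptional event, $\operatorname{Re}\Gamma$ has derivative at most $-v(f)+o(1)$ on the interval. The minimizer of $|\operatorname{Re}\Gamma|$ is then reached from $r_n$ without a change of sign, so
\[
|\hat r-r_n|\leq\frac{|\Gamma(r_n)|}{v(f)-o(1)} .
\]
On the exceptional event we still have $|\hat r-r_n|\leq2/J$, so it contributes $O^*(J^{-2}/n)=o(1/n)$ to the loss. The proposition now follows from \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:dual}]
All derivatives of $p$ are integrable. Integrating by parts, we see that $A$ and the $B_j$ have mean zero, and that the constraints in \eqref{eq:W} read $\E[\psi A]=1$ and $\E[\psi B_j]=0$. They define a nonempty closed affine subspace of $L^2(P)$ of finite codimension. Trigonometric polynomials are dense in $L^2(P)$, by uniqueness of the Fourier transform. Since the codimension is finite, the feasible ones are dense in this affine subspace. On the subspace we have $\E[\psi S_m]=1$, and the variance is minimized by $\psi=S_m/\E[S_m^2]$.
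\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We may assume that $W_m=W_m(r,P)>0$. We use the van Trees inequality \cite{gl} in the following form. If a smooth family indexed by $h\in[-H,H]$ has Fisher information at most $I$, then every estimator of $h$ has Bayes squared loss at least $1/(I+\pi^2/H^2)$ under the prior density $H^{-1}\cos^2(\pi h/(2H))$.

\emph{Step 1: smoothing the noise.} For $\tau\in(0,1]$, let $Q$ be the convolution of $P$ with the law of two independent Cauchy variables of scale $\tau$. Its density $q$ inherits from the Cauchy density the bounds
\begin{equation}\label{eq:tame}
|\partial^\alpha q|\leq C_{\alpha,\tau}\,q,\qquad\text{and hence}\qquad q(y+y')\leq e^{C_\tau|y'|}q(y).
\end{equation}
If $\psi$ is feasible in \eqref{eq:W} for $Q$, then its average over the Cauchy noise is feasible for $P$ and has no larger variance. Thus $W_m(r,Q)\geq W_m$. By Lemma \ref{lemma:dual}, there are real $\gamma_1,\ldots,\gamma_m$ such that
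\[
S=\frac1q\Big(-\partial_zq+\sum_{j=1}^m\gamma_j(-D)^jq\Big)\qquad\text{satisfies}\qquad\E_Q[S^2]\leq1/W_m .
\]
The $\gamma_j$ are bounded uniformly in $\tau$. Indeed,
\[
\E_Q[Se^{\ii tw}]=\E_Q[e^{\ii tw}]\sum_j\gamma_j(\ii t)^j .
\]
The left side is bounded by $W_m^{-1/2}$, and $|\E_Q[e^{\ii tw}]|\geq1/2$ on an interval that does not depend on $\tau$.

\emph{Step 2: a family of priors.} Fix $H>0$, and put $g=f-\bar f$ and $g_i=g(t_i)$. For $|h|\leq H$, let the ratio be $r_h=r+h/\sqrt n$, and let the noise law be $Q$ translated by $(-h\bar f/\sqrt n,0)$. Let the drift take the values $f(t_i)+\delta_i$, where the $\delta_i$ are independent with laws $\nu_{i,h}$ chosen as follows.

If $m=1$, then $\nu_{i,h}$ is the point mass at $\gamma_1hg_i/\sqrt n$, and the drift is $f+\gamma_1hg/\sqrt n$.

If $m\geq2$, put $d=C_1n^{-1/(2m)}$, and let $\nu$ be uniform on $\{0,d/m,\ldots,d\}$. Let $\sigma$ be the signed measure on these $m+1$ points with total mass zero and
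\[
\int\delta^j\,\sigma(\mathrm d\delta)=j!\,\gamma_j\qquad(1\leq j\leq m).
\]
After rescaling by $d$, this is a fixed Vandermonde system. So for $d\leq1$ the total variation of $\sigma$ is at most $C_0d^{-m}$, with $C_0$ independent of $\tau$. We can therefore choose $C_1$, independently of $\tau$, so that
\[
\nu_{i,h}=\nu+\frac{hg_i}{\sqrt n}\,\sigma
\]
is a probability measure for all large $n$ and all $|h|\leq H$. Extend the $\delta_i$ to a function on $[0,1]$ by linear interpolation, with $\delta_0=0$. This function is bounded by $d$, and its H\"older seminorm is at most
\begin{equation}\label{eq:holder}
dn^s=C_1n^{s-1/(2m)} .
\end{equation}

\emph{Step 3: the information.} After averaging over the $\delta_i$, the vectors $(x_i,y_i)-f(t_i)(r,1)$ are independent, with densities
\[
q_{i,h}(y)=\int q(y_\delta)\,\nu_{i,h}(\mathrm d\delta),\qquad y_\delta=y-\delta(r_h,1)-\frac{hg_i}{\sqrt n}(1,0).
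\]
For fixed $\tau$, we claim that, uniformly in $i$, $h$ and $y\in\R^2$,
\begin{equation}\label{eq:score}
q_{i,h}=(1+o(1))\,q,\qquad\sqrt n\,\partial_hq_{i,h}=(g_iS+o(1))\,q .
\end{equation}
The first relation follows from \eqref{eq:tame}. For $m=1$, the second follows from the chain rule and \eqref{eq:tame}. For $m\geq2$, we have
\[
\sqrt n\,\partial_hq_{i,h}(y)=-\int(g_i+\delta)\,\partial_zq(y_\delta)\,\nu_{i,h}(\mathrm d\delta)+g_i\int q(y_\delta)\,\sigma(\mathrm d\delta).
\]
The first term is $-g_i\partial_zq+o(1)q$. In the last integral, expand $q(y_\delta)$ in $\delta$ to order $m$. The polynomial part contributes $\sum_j\gamma_j(-D)^jq+o(1)q$. The remainder contributes $O(d^{m+1}d^{-m})q=o(1)q$. This proves \eqref{eq:score}.

The Fisher information about $h$ in the whole sample is therefore $v(f)\E_Q[S^2]+o(1)$, uniformly in $h$. Apply the van Trees inequality to the estimator $\sqrt n(\hat r_n-r)$. The Bayes loss is an average over $h$ and the $\delta_i$, so for some choice of them
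\[
n\,\E\left[(\hat r_n-r_h)^2\right]\geq\left(\frac{v(f)}{W_m}+\frac{\pi^2}{H^2}\right)^{-1}-o(1).
\]
Choose $H$ so large that the main term is at least $W_m/v(f)-\kappa$. Then let $\tau=\tau_n\to0$ slowly enough that the error is still $o(1)$. By \eqref{eq:holder}, or by the formula for the drift when $m=1$, the chosen parameters satisfy $\vartheta_n\to_s\vartheta$. The two additional assertions are clear from the construction. If $P$ itself has a density satisfying \eqref{eq:tame}, we may take $Q=P$ throughout, as claimed in Section \ref{sec:discussion}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
We use a version of Huber's variational formula \cite{huber}:
\[
1/\I(z)=\inf\{\Var g(z):\E[g'(z)]=1\},
\]
where $g$ ranges over real trigonometric polynomials. When $\I(z)<\infty$, it follows by integration by parts and density, as in Lemma \ref{lemma:dual}. Conversely, if the infimum is positive, the Riesz theorem gives $A\in L^2$ with $\E[g']=\E[gA]$ for all $g$. The distributional derivative of the law of $z$ is then $-A$ times that law, so $\I(z)<\infty$.

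For $m=1$, the constraints are $\E[\partial_z\psi]=1$ and $\E[\partial_w\psi]=-r$. Replacing $\psi$ by $\E[\psi\mid z]+\E[\psi\mid w]$ preserves them and does not increase the variance. This gives the value of $W_1$. Monotonicity in $m$ is clear. The upper bound follows by taking $\psi=g(z-rw)$, for which $D\psi=0$. For normal noise, the two ends of the chain agree.

If the noise is symmetric, replace $\psi(y)$ by $(\psi(y)-\psi(-y))/2$. This preserves the constraints of odd order, satisfies all those of even order, and does not increase the variance.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Lemma \ref{lemma:dual} applies in all three cases.

(a) Let $n_0$ be the standard normal density and $p_\lambda$ the density of $z$. We have $A=z-\chi(z)$, where $\chi(z)=\lambda n_0(z-1)/p_\lambda(z)$, and
\[
S_1=\frac{A/\I(z)-rw}{W_1}.
\]
Let $G$ be the Gram matrix of $B_1,\ldots,B_m$. It is invertible, since taking Fourier transforms shows that the $D^jp$ are linearly independent. With $g_j=\E[S_1B_j]=\E[D^jS_1]$, we have
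\[
1/W_1-1/W_m=g^{\top}G^{-1}g .
\]
All inner products among $A$ and the $B_j$ are linear combinations of the integrals $\int p_\lambda^{(j)}p_\lambda^{(l)}/p_\lambda$. These are holomorphic for $0<\operatorname{Re}\lambda<1$, because $|p_\lambda|\geq p_{\operatorname{Re}\lambda}$. They are continuous at $\lambda=0$ by dominated convergence, because $|p_\lambda^{(j)}|\leq C_j(1+|z|)^jp_\lambda$ for $\lambda\in[0,1]$. As $\lambda\to0$, the orthogonality of Hermite polynomials therefore gives $G\to\operatorname{diag}(j!(1+r^2)^j)$.

Since $\chi'=\chi(1-\chi)$, we can write $\chi^{(j)}=\chi\,Q_j(\chi)$ for a polynomial $Q_j$ with $Q_j(0)=1$. Thus
\[
\E[\chi^{(j)}(z)]=\lambda\int Q_j(\chi(z))\,n_0(z-1)\,\mathrm dz=\lambda(1+o(1)).
\]
It follows that $g_j/\lambda\to-r^j/(1+r^2)$ for $j\geq2$, while $g_1=0$. Hence, for each $m\geq2$,
\[
\frac1{\lambda^2}\left(\frac1{W_{m-1}}-\frac1{W_m}\right)\to\frac{r^{2m}}{m!\,(1+r^2)^{m+2}}>0 .
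\]
So $1/W_{m-1}-1/W_m$ is a nonzero analytic function of $\lambda\in(0,1)$, and it has at most countably many zeros. Taking the union over $m$ proves (a).

(b) Let $p_0$ be the standard Cauchy density. For $y\neq t$, the polynomial $1+x^2-yt$ is an affine combination of $1+(x-y)^2$ and $1+(x-t)^2$. Together with the convolution formula for Cauchy densities, this gives
\[
\int\frac{p_0(x-y)p_0(x-t)}{p_0(x)}\,\mathrm dx=1+\frac{2yt}{4+(y-t)^2}.
\]
The corresponding integrals for $z$ shifted by $ry$ and $rt$, and for $w$ shifted by $y$ and $t$, are
\[
K_l(y,t)=1+\frac{2yt}{a_l^2+(y-t)^2}\quad(l=1,2),\qquad a_1=\frac{2\sigma_1}{|r|},\quad a_2=2\sigma_2 .
\]
Suppose that $W_j=W_m$ for all $j\geq m$. Then $S_m$ is orthogonal to every $B_j$. So the function
\[
y\mapsto\E[S_m(\varepsilon+y(r,1))]=\frac1r\,\partial_tK_1(y,0)+\sum_{j=1}^m\gamma_j\,\partial_t^j(K_1K_2)(y,0)
\]
vanishes at $0$ with all its derivatives. Being rational, it vanishes identically. Since $a_1\neq a_2$ and $K_1(y,0)=1$, the function $\partial_t^j(K_1K_2)(y,0)$ has a pole of order exactly $j$ at $y=\ii a_2$. The first term has no pole there. Hence all $\gamma_j$ are zero. This is impossible, because $\partial_tK_1(y,0)$ is not identically zero.

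(c) Taking multiples of $\sin Kz$ and $\sin3Kw$ in the variational formula shows that $W_1=O(K^{-2})$. The density $p$ is a combination, with bounded coefficients, of the nine functions
\[
e^{\ii K(k_1z+3k_2w)}n_0(z)n_0(w),\qquad k_1,k_2\in\{-1,0,1\}.
\]
The numbers $k_1+3k_2$ are the distinct integers $-4,\ldots,4$. So there is an odd real polynomial $c$ of degree at most $7$ with $c(\ii(k_1+3k_2))=\ii k_1$ in all nine cases. When the operator $\partial_z-Kc(D/K)$ is applied to each of the nine functions, the terms of order $K$ cancel. Since $p$ is bounded below by a fixed multiple of $n_0(z)n_0(w)$, we obtain, for $K\geq1$,
\[
\left|\partial_zp-Kc(D/K)p\right|\leq C(1+|z|+|w|)^7p .
\]
By Lemma \ref{lemma:dual}, $1/W_7=O(1)$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Each $X_i(u)$ is multiplied by a deterministic factor $1+O^*(n^{-1/2-\kappa})$ of modulus one. In Step 4 of the proof of Proposition \ref{prop:upper}, the mixture $x$ therefore moves by $O^*(n^{-1/2-\kappa})$. By \eqref{eq:cauchy}, so does $F_{b,r_n}(x)$, and \eqref{eq:bias} still holds. In every other step the change is absorbed by the errors of order $J^{-2}$.
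\end{proof}

\begin{thebibliography}{99}

\bibitem{bickel} P. J. Bickel, \emph{On adaptive estimation}, Ann. Statist., 10 (1982), pp. 647--671.

\bibitem{br87} P. J. Bickel and Y. Ritov, \emph{Efficient estimation in the errors in variables model}, Ann. Statist., 15 (1987), pp. 513--540.

\bibitem{br88} P. J. Bickel and Y. Ritov, \emph{Estimating integrated squared density derivatives: sharp best order of convergence estimates}, Sankhy\=a Ser. A, 50 (1988), pp. 381--393.

\bibitem{bjw} S. Bonhomme, K. Jochmans, and M. Weidner, \emph{A Neyman-orthogonalization approach to the incidental parameter problem}, arXiv preprint, 2024.

\bibitem{gl} R. D. Gill and B. Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli, 1 (1995), pp. 59--79.

\bibitem{huber} P. J. Huber, \emph{Robust Statistics}, Wiley, New York, 1981.

\bibitem{ink} I. A. Ibragimov, A. S. Nemirovskii, and R. Z. Khas'minskii, \emph{Some problems on nonparametric estimation in Gaussian white noise}, Theory Probab. Appl., 31 (1987), pp. 391--406.

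\bibitem{kl} V. Koltchinskii and M. Li, \emph{Functional estimation in high-dimensional and infinite-dimensional models}, arXiv preprint, 2023.

\bibitem{ludwig} K. R. Ludwig, \emph{Errors of isotope ratios acquired by double interpolation}, Chem. Geol., 268 (2009), pp. 24--26.

\bibitem{msz} L. Mackey, V. Syrgkanis, and I. Zadik, \emph{Orthogonal machine learning: power and limitations}, in Proc. 35th International Conference on Machine Learning, 2018.

\bibitem{mw} J. Markovic and L. Wang, \emph{Estimating the ratio of two functions in a nonparametric regression model}, arXiv:1311.6844, 2013.

\bibitem{nbp} L. H. Nghiem, M. C. Byrd, and C. J. Potgieter, \emph{Estimation in linear errors-in-variables models with unknown error distribution}, Biometrika, 107 (2020); arXiv:1812.00492.

\bibitem{reiersol} O. Reiers\o l, \emph{Identifiability of a linear relation between variables which are subject to error}, Econometrica, 18 (1950), pp. 375--389.

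\bibitem{robins} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, \emph{Higher order influence functions and minimax estimation of nonlinear functionals}, IMS Collections, 2 (2008), pp. 335--421.

\bibitem{sw} T. A. Severini and W. H. Wong, \emph{Profile likelihood and conditionally parametric models}, Ann. Statist., 20 (1992), pp. 1768--1802.

\bibitem{stam} A. J. Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control, 2 (1959), pp. 101--112.

\bibitem{wald} A. Wald, \emph{The fitting of straight lines if both variables are subject to error}, Ann. Math. Statist., 11 (1940), pp. 284--300.

\bibitem{wbcl} L. Wang, L. D. Brown, T. T. Cai, and M. Levine, \emph{Effect of mean on variance function estimation in nonparametric regression}, Ann. Statist., 36 (2008), pp. 646--664.

\bibitem{wl} R. P. Waterman and B. G. Lindsay, \emph{Projected score methods for approximating conditional scores}, Biometrika, 83 (1996), pp. 1--13.

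\end{thebibliography}

\end{document}
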